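# The worst-case size of a permutation test of partial conditional mean independence in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The test based on partial martingale difference-angle divergence is calibrated by permuting the predictor $X$ while the response $Y$ and the control variable $Z$ stay in place. We ask how often it can reject a true null hypothesis. For exact residuals with a finite second moment and nominal levels below $0.3173$, the worst-case asymptotic size is $P(\chi_1^2\le 1)\approx 0.6827$, up to an error that is exponentially small in the number of permutations. This value is the same in every dimension. It is approached by scalar data in which $Y$ is independent of $(X,Z)$, and studentizing the statistic does not lower it. For infinite-dimensional predictors and levels above $0.3173$, the worst-case size tends to one as the number of permutations grows. We also give a finite-sample bound for conditionally Gaussian exact residuals. With kernel regression residuals and a deterministic bandwidth in the usual range, the worst-case size is one, already for $X,Y\in\mathbb R$ and $Z\in\mathbb R^2$.

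**Keywords:** partial conditional mean independence; permutation test; type I error; V-statistic; studentization

## 1. Introduction

Let $X$, $Y$, and $Z$ take values in nonzero separable Hilbert spaces $\mathcal X$, $\mathcal Y$, and $\mathcal Z$, with $\mathbb E\|Y\|<\infty$. We consider the hypothesis

$$H_0:\ \mathbb E(Y\mid X,Z)=\mathbb E(Y\mid Z)\quad\text{a.s.},\tag{1.1}$$

which says that $X$ can be dropped from a regression that already contains $Z$.

When $Z$ is absent, [1] measured departures from (1.1) by the martingale difference divergence, and [2] extended it to functional data. A partial version was given in [3]. Recently, Bian and Zhang [4] introduced the partial martingale difference-angle divergence (pMDAD), which vanishes exactly under $H_0$. They proved consistency of its estimator and computed $p$-values by permuting the $X$ sample alone. The same calibration was applied to linear regression residuals in [5].

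This calibration is valid when $X$ is independent of $(Y,Z)$. However, $H_0$ allows $X$ to depend on $Z$ and to affect the variance of $Y$. It is well known that permutation tests can lose their level without exchangeability [6], and that studentization often restores it [7, 8]. The closest work is [9], which proves that permuting $X$ alone is asymptotically valid for a broad class of studentized scalar scores. Those results do not cover quadratic statistics such as pMDAD.

We ask **how large the type I error of this permutation test can be**. The test has two ingredients, estimation of $\mathbb E(Y\mid Z)$ and permutation, and we separate their effects.

With exact residuals the answer is a universal constant. At the 5% level with 200 permutations, the worst-case asymptotic size is $68.27\%$, whatever the three spaces are. An upper bound exists because the angle kernel is constant on the diagonal. The matching examples put a small part of the data on a parabola, at widely separated scales. In contrast to [7–9], the studentized test has the same worst case. With kernel residuals, even this bound is lost.

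Section 2 describes the test and its joint limit under permutation. Section 3 determines the worst-case size for exact residuals, and Section 4 treats kernel residuals. Section 5 applies the results to the simulation designs of [4], and Section 6 concludes. The Appendix contains the proofs.

## 2. The permutation test and its limit

Fix injective covariance operators $Q_X$ on $\mathcal X$ and $Q_Z$ on $\mathcal Z$. Put $v(x,z)=(1,Q_X^{1/2}x,Q_Z^{1/2}z)$. The kernel of [4] is

$$\theta(x,x',z,z')=\arcsin\frac{\langle v(x,z),v(x',z')\rangle}{\|v(x,z)\|\,\|v(x',z')\|}.\tag{2.1}$$

Thus $\pi/2-\theta$ is the angle between $v(x,z)$ and $v(x',z')$, and $\theta=\pi/2$ exactly when $(x,z)=(x',z')$. Since $\arcsin$ has nonnegative Taylor coefficients, $\theta$ is positive semidefinite. Hence there is a continuous map $\Phi$ into a separable Hilbert space with

$$\langle\Phi(x,z),\Phi(x',z')\rangle=\theta(x,x',z,z'),\qquad \|\Phi(x,z)\|^2=\pi/2.$$

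Let $\{(X_i,Y_i,Z_i)\}_{i=1}^n$ be an i.i.d. sample, and let $U_i=Y_i-\mathbb E(Y\mid Z_i)$ be the exact residuals. Let $\Pi_0$ be the identity. Let $\Pi_1,\dots,\Pi_B$ be independent uniform permutations, independent of the data. With $a^{(b)}_{ij}=\theta(X_{\Pi_b(i)},X_{\Pi_b(j)},Z_i,Z_j)$, define

$$T_n^{(b)}=\frac1n\sum_{i,j}\langle U_i,U_j\rangle a_{ij}^{(b)},\qquad 
\widetilde T_n^{(b)}=\frac{\sum_{i\ne j}\langle U_i,U_j\rangle a^{(b)}_{ij}}{\big\{\sum_{i\ne j}\langle U_i,U_j\rangle^2(a^{(b)}_{ij})^2\big\}^{1/2}},\tag{2.2}$$

where $0/0=0$. The statistic $T_n^{(0)}$ is the leading term $n\cdot\mathrm{pMDAD}_n^{(0)}$ in the appendix of [4], and $\widetilde T_n^{(0)}$ is its studentized form.

As in Algorithm 1 of [4], the test rejects when

$$\frac{1+\#\{1\le b\le B:T_n^{(b)}\ge T_n^{(0)}\}}{B+1}<\alpha.$$

The studentized test uses $\widetilde T_n^{(b)}$ instead. Throughout, $1/(B+1)<\alpha<1$, and $k\ge1$ is the largest integer below $\alpha(B+1)$. Rejection means that at most $k-1$ permuted statistics reach the observed one. Note that $k-1<\alpha B$.

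**Definition 1.** *(Worst-case size). For either test, put*

$$\mathrm{Size}(\alpha,B)=\sup_P\ \limsup_{n\to\infty}P(\text{the test rejects}),$$

*where $P$ ranges over the laws that satisfy $H_0$ and $\mathbb E\|U\|^2<\infty$, with $U=Y-\mathbb E(Y\mid Z)$.*

Let $X^{(0)}=X$. Let $X^{(1)},\dots,X^{(B)}$ be copies of $X$, independent of each other and of $(X,Y,Z)$. Put

$$V_b=U\otimes\Phi(X^{(b)},Z),\qquad V=(V_0,\dots,V_B),\qquad \mu=\tfrac\pi2\,\mathbb E\|U\|^2.$$

Let $G=(G_0,\dots,G_B)$ be centered Gaussian with the covariance of $V$. Let $\sigma_b$ be the Hilbert–Schmidt norm of the covariance operator of $V_b$, so that $\sigma_1=\dots=\sigma_B$.

**Proposition 1.** *Suppose $H_0$ holds and $0<\mathbb E\|U\|^2<\infty$.*

(i) *Jointly in $b=0,\dots,B$, we have $T_n^{(b)}\xrightarrow{d}\|G_b\|^2$ and $\widetilde T_n^{(b)}\xrightarrow{d}(\|G_b\|^2-\mu)/\sigma_b$.*

(ii) *$\mathbb E\|G_b\|^2=\mu$ for every $b$. For $b\ge1$ one can write $G_b=A+N_b$, where $(G_0,A)$ is centered Gaussian and $N_1,\dots,N_B$ are i.i.d. centered Gaussian, independent of $(G_0,A)$.*

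(iii) *If $X$ is not a.s. constant, then in both limits in* (i) *the coordinate $b=0$ almost surely differs from every other coordinate.*

**Remark 1.** *The element $A$ is the part of the statistic that permutation leaves unchanged. It makes the limiting permutation distribution random and dependent on the observed statistic. No such term occurs in [9], where the score arrays have zero row sums.*

## 3. Worst-case size with exact residuals

Write

$$p_*=P(\chi_1^2\le1)=0.6826\ldots,\qquad q_*=1-p_*,\qquad \beta=P\{\mathrm{Bin}(B,q_*)\le k-1\}.$$

Our upper bounds use the following inequality.

**Lemma 2.** *Let $G$ be a centered Gaussian element of a separable Hilbert space, $J$ a bounded self-adjoint operator, and $a$ a vector. Then $W=\langle JG,G\rangle+\langle a,G\rangle$ satisfies $P(W\ge\mathbb EW)\ge q_*$ and $P(W>\mathbb EW)\le p_*$.*

The lemma serves only as a tool, and we claim no priority for it. Nonnegative forms were studied in [10], and the lower bound $3/100$ for indefinite forms is in [11]; see also [12]. Since we need the sharp constant, we include a proof. It adapts the change of contour used for exponential variables in [13], and a uniqueness argument from [14].

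The main result is the following.

**Theorem 3.** *For any nonzero spaces $\mathcal X,\mathcal Y,\mathcal Z$ and any injective $Q_X,Q_Z$, both tests defined by (2.2) satisfy:*

(i) $p_*\le\mathrm{Size}(\alpha,B)\le p_*+q_*\beta$;

(ii) $\mathrm{Size}(\alpha,B)\ge\beta$ *if* $\dim\mathcal X=\infty$.

*Both lower bounds are approached by laws under which $(X,Z)$ has finite support and $Y$ is a one-dimensional Gaussian variable independent of $(X,Z)$. In* (i), *$X$ and $Z$ can also be taken one-dimensional.*

Hoeffding's inequality and the law of large numbers, applied to $\beta$, give the next statement.

**Corollary 4.** *For both tests and $\alpha<q_*$,*

$$0\le\mathrm{Size}(\alpha,B)-p_*\le q_*\exp\{-2B(q_*-\alpha)^2\}.$$

*If $\alpha>q_*$ and $\dim\mathcal X=\infty$, then $\mathrm{Size}(\alpha,B)\to1$ as $B\to\infty$.*

The rule of [4] uses $B=200$ for all $n>5000$. At $\alpha=0.05$, the worst-case size is then within $2\times10^{-13}$ of $p_*$. Lowering the nominal level, or using more permutations, never brings it below $p_*$.

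For conditionally Gaussian residuals, no limit in $n$ is needed.

**Theorem 5.** *Suppose that, given $(X,Z)$, $U$ is centered Gaussian with a covariance operator that may depend on $(X,Z)$. Then for every $n$, the test based on $T_n^{(b)}$ rejects with probability at most*

$$\frac{B}{B-k+1}\,p_*\le\frac{p_*}{1-\alpha}.$$

**Remark 2.** *The upper bounds use only that $\theta$ is continuous, positive semidefinite, and equal to its maximum exactly on the diagonal. They therefore hold for Gaussian and Laplace kernels too.*

## 4. Kernel regression residuals

The implementation in [4] replaces $U_i$ by

$$\hat U_i=Y_i-\sum_jw_{ij}Y_j,\qquad w_{ij}=\frac{g(\|Z_i-Z_j\|/h)}{\sum_lg(\|Z_i-Z_l\|/h)}.$$

Let $\hat T_n^{(b)}$ be the resulting version of $T_n^{(b)}$. For this test there is no bound below one.

**Theorem 6.** *Let $\mathcal X=\mathcal Y=\mathbb R$ and $\mathcal Z=\mathbb R^2$, with $Q_X$ and $Q_Z$ the identity. Let $g:[0,\infty)\to[0,\infty)$ be nonincreasing with $0<\int_0^\infty g<\infty$. Let $h=h_n$ be deterministic, with $h\to0$ and $nh/\log n\to\infty$. For every $\delta>0$ there is a law under which $Y\sim N(0,1)$ is independent of $(X,Z)$ and*

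$$\liminf_{n\to\infty}P(\text{the test based on }\hat T_n^{(b)}\text{ rejects})\ge1-\delta.$$

In this example $Z$ is uniform on a circle and $\mathbb E(Y\mid Z)=0$. Assumptions (A1)–(A6) of [4] then hold whenever $nh/(\log n)^2\to\infty$, and the theorem covers every kernel allowed by (A7). The smoother has no bias here. The failure comes from a mismatch of scales, as in [6]: smoothing destroys the equality of means in Proposition 1(ii).

## 5. The simulation designs revisited

Scenario (iv) of Example 1 in [4] is

$$Y_s=2Z_s+0.8\cos(X_s)\,e_{2,s}.$$

With the Gaussian noise $e_2$ independent of $(X,Z)$, we have $\mathbb E(Y\mid X,Z)=2Z$, so $H_0$ holds. The same applies to scenarios (iv) and (v) of all three examples in [4], because $X$ enters only as a multiplier of centered noise. The rejection rates reported as power in these six scenarios are therefore type I error rates.

In all six scenarios, $U$ is conditionally Gaussian. By Theorem 5, the 5% test with exact residuals rejects with probability below $0.72$ at every sample size. The reported rates lie between $0.934$ and $1.000$ in Example 1 with $n=50$, and equal $0.982$ and $0.987$ in Example 2 with $n=30$. Permutation alone cannot produce these values, so the estimation of $\mathbb E(Y\mid Z)$ must contribute to them.

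In scenario (i) of each example, $X$ is independent of $(Y,Z)$. The test is then valid by exchangeability, so those rows cannot reveal either effect.

## 6. Conclusions

With exact residuals and nominal levels below $0.3173$, permuting $X$ has worst-case size $0.6827$, up to a term exponentially small in $B$. Neither low dimension, independent Gaussian noise, nor the studentization in (2.2) lowers it. With kernel residuals the worst-case size is one. These results concern the calibration only; pMDAD still characterizes $H_0$.

Two cases are left open: bandwidths chosen from the data, and the exact worst case for finite-dimensional predictors at levels above $0.3173$.

## Use of AI tools declaration

This article was written by an AI system.

## Appendix

Below, the variables $\xi$ with subscripts are independent standard normal. We set $\kappa_b=1$ for the unstudentized test and $\kappa_b=1/\sigma_b$ for the studentized test, and write

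$$\Lambda_b=\kappa_b(\|G_b\|^2-\mu).$$

### Proof of Proposition 1

Put

$$V_{n,i}=\big(U_i\otimes\Phi(X_{\Pi_b(i)},Z_i)\big)_{b=0}^B,\qquad S_n=n^{-1/2}\sum_iV_{n,i}.$$

Then $T_n^{(b)}$ is the squared norm of coordinate $b$ of $S_n$. Also $\|V_{n,i}\|^2=c\|U_i\|^2$, where $c=(B+1)\pi/2$.

**Step 1: Convergence of the covariance.** Let $C=\mathbb E(V\otimes V)$ and $C_n=n^{-1}\sum_iV_{n,i}\otimes V_{n,i}$. We claim that

$$\mathbb E\|C_n-C\|_{\rm HS}\to0.\tag{A.1}$$

For $i\ne j$, the $2(B+1)$ indices $\Pi_b(i),\Pi_b(j)$ are distinct with probability $1-O(1/n)$, uniformly in $i,j$. Given this event, $V_{n,i}$ and $V_{n,j}$ are independent copies of $V$.

Multiply the $i$th summand of $C_n$ by $I(\|U_i\|\le K)$. The summands are then bounded. Expanding the square shows that their average has mean squared distance $O(1/n)$ from $\mathbb E\{V\otimes V\,I(\|U\|\le K)\}$. The two truncation errors are each at most $c\,\mathbb E\{\|U\|^2I(\|U\|>K)\}$. Letting $K\to\infty$ proves (A.1).

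**Step 2: Proof of (i).** Let $\mathcal F_n$ be generated by all the $X_i$, $Z_i$, and $\Pi_b$. Under $H_0$, the $V_{n,i}$ are conditionally independent and centered given $\mathcal F_n$.

For a fixed vector $f$, the conditional variance of $\langle f,S_n\rangle$ is $\mathbb E(\langle C_nf,f\rangle\mid\mathcal F_n)$. By (A.1), it tends to $\langle Cf,f\rangle$ in $L^1$. The conditional Lindeberg sums tend to zero in $L^1$, because $\langle f,V_{n,i}\rangle^2\le c\|f\|^2\|U_i\|^2$. Hence $\langle f,S_n\rangle\xrightarrow{d}\langle f,G\rangle$.

Moreover, $\mathbb E\|S_n\|^2=\operatorname{tr}C$. So for an orthonormal basis $(f_l)$,

$$\lim_n\mathbb E\sum_{l>m}\langle f_l,S_n\rangle^2=\sum_{l>m}\langle Cf_l,f_l\rangle,$$

which vanishes as $m\to\infty$. Thus $S_n\xrightarrow{d}G$, which gives the first limit.

The numerator of $\widetilde T_n^{(b)}$, divided by $n$, equals $T_n^{(b)}-\frac{\pi}{2n}\sum_i\|U_i\|^2$, and the subtracted term tends to $\mu$. Its squared denominator, divided by $n^2$, equals the squared Hilbert–Schmidt norm of diagonal block $b$ of $C_n$, minus $\frac{\pi^2}{4n^2}\sum_i\|U_i\|^4$. The last term tends to zero because $\max_i\|U_i\|^2/n\to0$ a.s. Since $\sigma_b>0$, (A.1) gives the second limit.

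**Step 3: Proof of (ii).** We have $\mathbb E\|G_b\|^2=\mathbb E\|V_b\|^2=\mu$. Let $\bar\Phi(z)=\mathbb E\Phi(X,z)$. Given $(X,Y,Z)$, the elements $V_b-U\otimes\bar\Phi(Z)$, $b\ge1$, are i.i.d. and centered. They are therefore uncorrelated with each other and with $(V_0,U\otimes\bar\Phi(Z))$. Passing to Gaussian elements with the same joint covariance gives the decomposition.

**Step 4: Proof of (iii).** Let $J$ act as $\kappa_0I$ on coordinate $0$, as $-\kappa_1I$ on coordinate $b$, and as zero elsewhere. Up to an additive constant, $\Lambda_0-\Lambda_b$ has the law of $\sum_l\lambda_l\xi_l^2$, where the $\lambda_l$ are the eigenvalues of $C^{1/2}JC^{1/2}$. This law has no atoms unless every $\lambda_l$ is zero. With primes denoting an independent copy,

$$\sum_l\lambda_l^2=\mathbb E\Big[\langle U,U'\rangle^2\big\{\kappa_0\theta(X,X',Z,Z')-\kappa_1\theta(X^{(b)},X'^{(b)},Z,Z')\big\}^2\Big].$$

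If this is zero, the continuous integrand vanishes on the product of the supports. Choose $(u,x,z)$ in the support of $(U,X,Z)$ with $u\neq0$, and use it for both copies. Then

$$\kappa_0\pi/2=\kappa_1\theta(x_1,x_2,z,z)$$

for all $x_1,x_2$ in the support of $X$. Taking $x_1=x_2$ gives $\kappa_0=\kappa_1$. It follows that $x_1=x_2$ always, so $X$ is constant. ∎

### Proof of Lemma 2

The second inequality is the first one applied to $-W$. The first is preserved under $L^1$ limits, by the portmanteau theorem. We may therefore project onto finitely many coordinates, diagonalize, center, and add a small independent normal variable. So assume

$$W=\sum_{j=0}^d\Big\{\frac{\lambda_j}2(\xi_j^2-1)+b_j\xi_j\Big\},\qquad\lambda_0=0,\quad b_0>0.$$

For imaginary $s$ we have $\mathbb Ee^{sW}=e^{-F(s)/2}$, where

$$F(s)=\sum_j\Big\{\log(1-\lambda_js)+\lambda_js-\frac{b_j^2s^2}{1-\lambda_js}\Big\}=-s^2\int\frac{\nu(dt)}{1-ts}.$$

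Here $\nu=\sum_j\nu_j$, and $\nu_j$ has density $|t|$ between $0$ and $\lambda_j$, plus an atom of mass $b_j^2$ at $\lambda_j$. The function $F$ is analytic near $0$ and on the upper half-plane $\mathbb C^+$.

For $s=x+iy\in\mathbb C^+$, the identity $s^2=2xs-|s|^2$ gives

$$F(s)=H(s)+sK(s),\quad H(s)=\int\frac{|s|^2\,\nu(dt)}{|1-ts|^2},\quad K(s)=\int\frac{t|s|^2-2x}{|1-ts|^2}\,\nu(dt).\tag{A.2}$$

In particular, $H(s)\ge b_0^2|s|^2$. Let $\Gamma=\{s\in\mathbb C^+:K(s)=0\}$. This is the set where $F$ is real, and $F=H>0$ on it.

**Step 1: Comparison with one square.** Let $F_*(s)=\log(1-s)+s$. On the curve $s=1-\tau\cot\tau+i\tau$, $0<\tau<\pi$,

$$F_*(s)=\log\frac{\tau}{\sin\tau}+1-\tau\cot\tau,\qquad\cot\arg s=\frac1\tau-\cot\tau.$$

Both expressions increase from $0$ to $\infty$. Along this curve we can thus write $\arg s=\vartheta_*(F_*(s))$, where $\vartheta_*:(0,\infty)\to(0,\pi/2)$ is a decreasing bijection. We claim that

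$$\vartheta_*(F(s))\le\arg s\le\pi-\vartheta_*(F(s)),\qquad s\in\Gamma.\tag{A.3}$$

Replacing $W$ by $-W$ reflects $\Gamma$ in the imaginary axis, so it suffices to prove the left inequality. We may assume $\vartheta=\arg s<\pi/2$ and, after rescaling $W$, that $|s|=1$.

Put $c=2\cos\vartheta$ and $\omega(t)=|1-ts|^{-2}$. Let $rs$ be the point of the reference curve with argument $\vartheta$. Applying (A.2) to $F$ and to $F_*(r\,\cdot)$ gives

$$F(s)=\int\omega\,d\nu,\quad\int(t-c)\omega\,d\nu=0,\qquad F_*(rs)=\int_0^rt\omega\,dt,\quad\int_0^r(t-c)t\omega\,dt=0.$$

Choose $j$ with $\nu_j\ne0$ and $\int(t-c)\omega\,d\nu_j\ge0$. Necessarily $\lambda_j\ge c$. If $\lambda_j\ge r$, then $F(s)\ge F_*(rs)$ at once. If $\lambda_j<r$, then

$$(\lambda_j-c)b_j^2\omega(\lambda_j)\ge\int_{\lambda_j}^r(t-c)t\omega\,dt>(\lambda_j-c)\int_{\lambda_j}^rt\omega\,dt.$$

Hence $\lambda_j>c$ and $b_j^2\omega(\lambda_j)>\int_{\lambda_j}^rt\omega\,dt$, so again $F(s)\ge F_*(rs)$. Since $\vartheta_*$ decreases, (A.3) follows.

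**Step 2: The shape of $\Gamma$.** If $s\in\Gamma$, $u=F(s)$, and $z=1/s$, then

$$uz+\int\frac{\nu(dt)}{z-t}=0,\qquad u=\int\frac{\nu(dt)}{|z-t|^2}.$$

Two distinct solutions $z_1,z_2$ with the same $u$ would give $u=\int(z_1-t)^{-1}(z_2-t)^{-1}\nu(dt)$. A zero of $F'$ on $\Gamma$ would give the same equation with $z_1=z_2$. In either case,

$$\int\big|(z_1-t)^{-1}-(\bar z_2-t)^{-1}\big|^2\nu(dt)=0.$$

This is impossible, since $z_1$ and $z_2$ both lie in the lower half-plane. So $F$ is injective on $\Gamma$, and $F'\neq0$ there.

Now let $r$ exceed $1/|\lambda_j|$ for every nonzero $\lambda_j$. Then $K(re^{i\vartheta})<0$ for small $\vartheta>0$. This is clear from (A.2) if all $\lambda_j\le0$. Otherwise, it holds because $\operatorname{Im}F(re^{i\vartheta})\to-\pi\,\#\{j:\lambda_j>0\}$ as $\vartheta\downarrow0$. Symmetrically, $K(re^{i\vartheta})>0$ for $\vartheta$ near $\pi$.

Starting at $ir$, move along the circle to the right if $K(ir)>0$ and to the left if $K(ir)<0$. Stop at the first zero $s_r$ of $K$, taking $s_r=ir$ if $K(ir)=0$. On this arc $xK\ge0$, so

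$$\operatorname{Re}F\ge b_0^2r^2.\tag{A.4}$$

In particular, $F(\Gamma)$ is nonempty. It is open because $F$ is an open map. It is closed in $(0,\infty)$, since (A.3), $F(0)=0$, and $|s|^2\le F(s)/b_0^2$ confine the preimage of a compact interval to a compact subset of $\mathbb C^+$.

Thus $\Gamma$ is a smooth curve $s(u)$, $u>0$, with $F(s(u))=u$ and $s(0+)=0$. Write $\vartheta(u)=\arg s(u)$.

**Step 3: Inversion.** Let $M(s)=\int_0^s(e^{-F(w)/2}-1)\,dw/w$. The inversion formula [15] for a continuous law states that

$$\lim_{r\to\infty}\operatorname{Im}M(ir)=\int_0^\infty\operatorname{Im}\mathbb Ee^{iyW}\,\frac{dy}y=\pi\{P(W>0)-1/2\}.$$

Put $u_r=F(s_r)$, which tends to infinity. Along $\Gamma$, integration by parts gives

$$\operatorname{Im}M(s_r)=\int_0^{u_r}(e^{-u/2}-1)\,d\vartheta(u)=(e^{-u_r/2}-1)\vartheta(u_r)+\frac12\int_0^{u_r}e^{-u/2}\vartheta(u)\,du.$$

Along the arc, (A.4) gives $\operatorname{Im}\{M(ir)-M(s_r)\}=\vartheta(u_r)-\pi/2+o(1)$. Adding these and using (A.3), we obtain

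$$P(W>0)=\frac1{2\pi}\int_0^\infty e^{-u/2}\vartheta(u)\,du\ge\frac1{2\pi}\int_0^\infty e^{-u/2}\vartheta_*(u)\,du.\tag{A.5}$$

Finally, apply the equality in (A.5) to $(\xi_1^2-1)/2+\epsilon\xi_0$, for which $F=F_*-\epsilon^2s^2$. By Hurwitz's theorem and the uniqueness in Step 2, $\vartheta(u)\to\vartheta_*(u)$ as $\epsilon\to0$. Dominated convergence shows that the right side of (A.5) equals $P(\xi_1^2>1)=q_*$. ∎

### Proof of Theorem 3

If $U=0$ a.s. or $X$ is a.s. constant, all $B+1$ statistics coincide and neither test rejects. Otherwise, Proposition 1(i) and (iii) show that the rejection probability converges to

$$P\{(\Lambda_0-\Lambda_b)_{b=1}^B\in O\},\qquad O=\{d\in\mathbb R^B:\#\{b:d_b>0\}\ge B-k+1\}.\tag{A.6}$$

**Step 1: The upper bound.** Put

$$\bar\Lambda=\mathbb E(\Lambda_1\mid G_0,A)=\kappa_1(\|A\|^2+\mathbb E\|N_1\|^2-\mu).$$

By Proposition 1(ii), $\Lambda_0-\bar\Lambda$ is a quadratic form in $(G_0,A)$ minus its mean. Lemma 2 gives $P(\Lambda_0>\bar\Lambda)\le p_*$.

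Given $(G_0,A)$, the variables $\Lambda_1,\dots,\Lambda_B$ are i.i.d. with mean $\bar\Lambda$, and each is a quadratic polynomial in $N_b$. By Lemma 2 again, each reaches $\bar\Lambda$ with conditional probability at least $q_*$. On $\{\Lambda_0\le\bar\Lambda\}$, the conditional rejection probability is therefore at most $\beta$. So (A.6) is at most $p_*+(1-p_*)\beta$.

**Step 2: Finitely supported examples.** Let $Y$ be a standard normal multiple of a unit vector, independent of $(X,Z)$. Let $(X,Z)=(x_j,z_j)$ with probability $\rho_j$, where $j$ ranges over a finite set $\mathcal I$. For $\tau,\tau'\in\mathcal I^{B+1}$, put

$$w_\tau=\prod_{b=0}^B\rho_{\tau_b},\qquad\theta^b_{\tau\tau'}=\theta(x_{\tau_b},x_{\tau'_b},z_{\tau_0},z_{\tau'_0}).$$

Comparing covariances, we may realize the limit as

$$\|G_b\|^2=\sum_{\tau,\tau'}\sqrt{w_\tau w_{\tau'}}\,\xi_\tau\xi_{\tau'}\theta^b_{\tau\tau'},\qquad\sigma_b^2=\sum_{\tau,\tau'}w_\tau w_{\tau'}(\theta^b_{\tau\tau'})^2.$$

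The difference $\Lambda_0-\Lambda_b$ has the sign of $D_b+E$, where

$$D_b=\sum_{\tau,\tau'}\sqrt{w_\tau w_{\tau'}}\,\xi_\tau\xi_{\tau'}(\theta^0_{\tau\tau'}-\theta^b_{\tau\tau'}),\qquad E=\Big(\frac{\kappa_0}{\kappa_1}-1\Big)(\|G_0\|^2-\mu).\tag{A.7}$$

For the unstudentized test, $E=0$. In both cases, $\big|\|G_0\|^2-\mu\big|\le\frac\pi2(1+\sum_\tau\xi_\tau^2)$.

The set $O$ is an open cone. So if positive multiples of $(D_b+E)_b$ converge a.s. to a vector $d$ as a parameter varies, Fatou's lemma gives $\mathrm{Size}(\alpha,B)\ge P(d\in O)$. The same argument applies to iterated limits.

We specify points through their images under $Q_X^{1/2}$ and $Q_Z^{1/2}$. These images will be multiples of unit eigenvectors, so all the points exist.

**Step 3: The lower bound in (i).** Use one eigenvector in each space, so that $x$ and $z$ are real. Take $\mathcal I=\{0,1,\dots,m\}$ and $M>1$, with

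$$(x_0,z_0)=(0,R),\quad\rho_0=1-\varepsilon,\qquad(x_j,z_j)=\eta\,(M^j,M^{2j}),\quad\rho_j=\varepsilon/m\quad(1\le j\le m).$$

Call $\tau$ *far* if $\tau_0=0$, and *near* otherwise. We let $R\to\infty$, $\eta\to0$, $\varepsilon\to0$, and $M\to\infty$, in that order. After the first limit, there are three kinds of terms.

- If both indices are far, then $\theta^b_{\tau\tau'}=\pi/2$ for every $b$. These terms cancel in $D_b$ and in $\sigma_0^2-\sigma_1^2$. They also give $\sigma_b\ge(1-\varepsilon)\pi/2$.
- If exactly one is far, then $\theta^b_{\tau\tau'}=\arcsin\big(z/\sqrt{1+x^2+z^2}\big)$, where $(x,z)$ is the point associated with the near index. Only $x$ depends on $b$, so $\theta^0_{\tau\tau'}-\theta^b_{\tau\tau'}=O(\eta^3)$.
- If both are near, the two points have the form $\eta p$ and $\eta p'$ with $p,p'\in\mathbb R^2$. Then $\theta^b_{\tau\tau'}=\pi/2-\eta|p-p'|+o(\eta)$.

Divide (A.7) by $\eta$ and let $\eta\to0$. Only pairs of near indices remain. These pairs have total weight $\sum w_\tau w_{\tau'}=\varepsilon^2$, so the limit of $(\sigma_1/\sigma_0-1)/\eta$ is $O(\varepsilon^2)$.

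Next divide by $\varepsilon$ and let $\varepsilon\to0$. The contribution of $E$ disappears. For near $\tau$, we have $w_\tau/\varepsilon\to1/m$ if $\tau=(j,0,\dots,0)$, and $w_\tau/\varepsilon\to0$ otherwise. Writing $\xi_j=\xi_{(j,0,\dots,0)}$, every coordinate has the same limit,

$$-\frac1m\sum_{j\ne l}\xi_j\xi_l\Big\{\sqrt{(M^j-M^l)^2+(M^{2j}-M^{2l})^2}-|M^{2j}-M^{2l}|\Big\}.$$

The expression in braces equals

$$\frac{|M^j-M^l|}{\sqrt{1+(M^j+M^l)^2}+M^j+M^l},$$

which tends to $1/2$ as $M\to\infty$. Thus the parabola adds asymptotically the same amount to every pairwise distance, although it lies in a plane. It follows that

$$\mathrm{Size}(\alpha,B)\ge P\Big\{\Big(\frac1{\sqrt m}\sum_{j=1}^m\xi_j\Big)^2<\frac1m\sum_{j=1}^m\xi_j^2\Big\}.$$

As $m\to\infty$, the right side tends to $p_*$.

**Step 4: The lower bound in (ii).** Let $e_0,\dots,e_m$ be orthonormal eigenvectors of $Q_X$. Give probability $(1-\varepsilon)/2$ to each of the two points $(\pm Le_0,R)$. Give probability $\varepsilon/m$ to each point $(Le_j,0)$, $1\le j\le m$. Call $\tau$ near if $\tau_0$ labels one of the latter points, and far otherwise.

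As $R\to\infty$, the kernel tends to $\pi/2$ for two far indices and to $0$ for one far and one near index. Neither limit depends on $b$, so only pairs of near indices contribute to $D_b$ and to $\sigma_0^2-\sigma_1^2$. For these pairs,

$$\theta(Le,Le',0,0)\to\tfrac\pi2\langle e,e'\rangle\quad\text{as }L\to\infty,\qquad e,e'\in\{\pm e_0,e_1,\dots,e_m\}.$$

Divide (A.7) by $\pi\varepsilon/2$ and let $\varepsilon\to0$. As before, $\sigma_1/\sigma_0-1=O(\varepsilon^2)$, so $E$ disappears. The surviving indices are $(j,s)$ with $1\le j\le m$ and $s\in\{-1,1\}^B$, each with weight $1/(m2^B)$. Coordinate $b$ converges to $m^{-1}\sum_j\zeta_j^2-\gamma_b^2$, where

$$\zeta_j=2^{-B/2}\sum_s\xi_{(j,s)},\qquad\gamma_b=(m2^B)^{-1/2}\sum_{j,s}s_b\,\xi_{(j,s)}.$$

These $m+B$ linear combinations are orthonormal, so they are independent standard normal variables. Letting $m\to\infty$ gives

$$\mathrm{Size}(\alpha,B)\ge P\big(\#\{b:\gamma_b^2\ge1\}\le k-1\big)=\beta.\qquad∎$$

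### Proof of Theorem 5

Given $\mathcal F_n$, the $U_i$ are independent centered Gaussian elements. Since $a_{ii}^{(b)}=\pi/2$ for every $b$,

$$T_n^{(0)}-T_n^{(b)}=\frac1n\sum_{i\ne j}\langle U_i,U_j\rangle\big(a_{ij}^{(0)}-a_{ij}^{(b)}\big).$$

This is a Gaussian quadratic form with conditional mean zero. By Lemma 2, $P(T_n^{(0)}>T_n^{(b)})\le p_*$. Rejection requires at least $B-k+1$ of these $B$ events, so Markov's inequality gives the first bound. The second follows from $k-1<\alpha B$. ∎

### Proof of Theorem 6

Let $Z$ be uniform on a circle of radius $r$ that passes through the origin. Let $X=S\,I(\|Z\|\le1)$, where $S$ is an independent symmetric sign, and let $Y\sim N(0,1)$ be independent of $(X,Z)$. Put

$$\rho=P(\|Z\|\le1)>0,\qquad\gamma=\mathbb E(1+\|Z\|^2)^{-1/2}.$$

By dominated convergence, $\gamma\to0$ as $r\to\infty$.

For an array $f=(f_i)$ with values in a Hilbert space, write

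$$\|f\|_n^2=\frac1n\sum_i\|f_i\|^2,\qquad(Lf)_j=f_j-\sum_iw_{ij}f_i.$$

Then $\sum_i\hat U_if_i=\sum_jY_j(Lf)_j$. For every $\mathcal F_n$-measurable $f$, it follows that

$$\mathbb E\Big(\Big\|n^{-1/2}\sum_i\hat U_if_i\Big\|^2\,\Big|\,\mathcal F_n\Big)=\|Lf\|_n^2.\tag{A.8}$$

**Step 1: The weights.** By rotation invariance, $d_h=\mathbb Eg(\|z-Z\|/h)$ is the same for all $z$ on the circle. Also $d_h\ge ch$ for some $c>0$ and all small $h$. Bernstein's inequality and a union bound give

$$\max_i\Big|\frac1{nd_h}\sum_lg(\|Z_i-Z_l\|/h)-1\Big|\xrightarrow{p}0.$$

Consequently, $\max_{i,j}w_{ij}\xrightarrow{p}0$, and the column sums $c_j=\sum_iw_{ij}$ satisfy $\max_j|c_j-1|\xrightarrow{p}0$. By the Cauchy–Schwarz inequality, with probability tending to one,

$$\|Lf\|_n\le3\|f\|_n\quad\text{for all }f.\tag{A.9}$$

Put $\phi_i=\Phi(0,Z_i)$. The map $\Phi(0,\cdot)$ is uniformly continuous on the circle. For each $t>0$ we have $g(t/h)/d_h\to0$, because $g$ is monotone and integrable. Splitting pairs according to whether $\|Z_i-Z_j\|\le t$, and then letting $t\to0$, we obtain

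$$\frac1n\sum_{i,j}w_{ij}\|\phi_i-\phi_j\|^2\xrightarrow{p}0.$$

Since $(L\phi)_j=(1-c_j)\phi_j+\sum_iw_{ij}(\phi_j-\phi_i)$, this yields $\|L\phi\|_n\xrightarrow{p}0$.

**Step 2: The permuted statistics.** For $b\ge1$, put $\Delta_i=\Phi(X_{\Pi_b(i)},Z_i)-\phi_i$. By (2.1),

$$\|\Delta_i\|^2=2\arctan\frac{|X_{\Pi_b(i)}|}{\sqrt{1+\|Z_i\|^2}},\qquad\text{so}\qquad\mathbb E\|\Delta\|_n^2\le2\rho\gamma+\frac2n.$$

Now $\hat T_n^{(b)}=\|n^{-1/2}\sum_i\hat U_i(\phi_i+\Delta_i)\|^2$. The part involving $\phi$ tends to zero in probability, by (A.8) and Step 1. For the other part, (A.8), (A.9), and Markov's inequality give, for every $t>0$,

$$\limsup_nP(\hat T_n^{(b)}\ge t\rho)\le18\gamma/t.$$

**Step 3: The observed statistic.** Let $\ell_i=X_i/\sqrt{1+X_i^2+\|Z_i\|^2}$. The Taylor expansion of $\arcsin$ shows that the matrix $(a_{ij}^{(0)}-\ell_i\ell_j)$ is positive semidefinite. Therefore

$$\hat T_n^{(0)}\ge\Big(n^{-1/2}\sum_i\hat U_i\ell_i\Big)^2,$$

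and the right side is conditionally distributed as $\|L\ell\|_n^2\,\chi_1^2$.

Averaging over the independent signs gives

$$\mathbb E\big(\|\ell-L\ell\|_n^2\mid Z_1,\dots,Z_n\big)\le\max_{i,j}w_{ij}\xrightarrow{p}0.$$

Also $\|\ell\|_n^2\to\mathbb E\ell_1^2\ge\rho/3$. Hence

$$\liminf_nP(\hat T_n^{(0)}>t\rho)\ge P(\chi_1^2>3t).$$

The test rejects whenever $\hat T_n^{(0)}$ exceeds all $B$ permuted statistics. So the lower limit of its rejection probability is at least

$$P(\chi_1^2>3t)-18B\gamma/t.$$

Choosing $t$ small and then $r$ large makes this at least $1-\delta$. ∎
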